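\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,array}
\usepackage[margin=1in]{geometry}
\def\HH{\mathcal H}
\def\NN{\mathcal N}
\def\EE{\mathbb E}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\begin{document}
\title{Sharp subsampling sizes and penalty weights for multi-penalty Nystr\"om regularization at arbitrary smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many uniformly sampled centers, and how large an additional penalty, are compatible with optimal rates in vector-valued multi-penalty Nystr\"om regularization. For every index function in the source condition, and for every weighted norm between the $L^2$-norm and the RKHS-norm, we identify the worst-case subsampling error up to a constant. For smooth targets it is polynomially smaller than the earlier estimates. For a bounded kernel with eigenvalues of order $i^{-1/\gamma}$, $\gamma<1$, and a target of smoothness $r\ge1$, the optimal $L^2$-rate from $m$ samples is attained with order $m^{\frac{2r+1}{(3-\gamma)(2r+1+\gamma)}}$ centers, and in the worst case no estimator attains it with fewer. The best earlier exponent has $2$ in place of $3-\gamma$. We also enlarge the admissible size of the additional penalties from $\la_0^{3/2}\phi(\la_0)$ to $\la_0\phi(\la_0)$ and prove that this order is the largest possible.
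\end{abstract}
{\bf Keywords:} Multi-penalty regularization; Nystr\"om type subsampling; General source condition; Optimal rates; Lower bounds.\\
{\bf Mathematics Subject Classification 2020:} 68T05, 68Q32, 62G08.

\section{Introduction}
Vector-valued kernels allow several related tasks to be learned in one reproducing kernel Hilbert space (RKHS) \cite{Micchelli}. Manifold regularization adds penalties which express the geometry of labeled and unlabeled inputs \cite{Belkin,Minh}. On large samples the resulting problem is usually solved by Nystr\"om type subsampling, that is, in the span of the kernel functions at $s$ randomly chosen inputs, called centers \cite{Williams}. One then has to decide how small $s$ may be and how strong the additional penalties may be.

Rudi et al.\ \cite{Rudi} proved optimal rates for single-penalty Nystr\"om regularization, and Kriukova et al.\ \cite{Kriukova} treated general source conditions. Rastogi and Sampath \cite[Theorem 3.1]{RS} gave an error bound for vector-valued multi-penalty schemes in weighted norms. These results concern targets of smoothness $r\le1/2$, where $r=0$ means membership in the RKHS. Smoother targets were considered by Myleiko et al.\ \cite{Myleiko} and by Lin and Cevher \cite{LC18,LC20}. Recently Wang and Wang \cite{WW} extended the latter analysis to general source conditions and to a wider misspecified range by means of an embedding condition. This line of work controls the subsampling through the operator norm of the projection error. As a function of $s$, the bound of Lin and Cevher stops improving at $r=1/2$.

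Here we improve the theorem of Rastogi and Sampath, and with it the subsampling sizes of Lin and Cevher. We show that the subsampling error keeps improving after $r=1/2$, at a pace set by the effective dimension, and saturates only at a second threshold. Its worst-case order is given by an explicit transform $\phi_*$ of the index function $\phi$. The upper bounds are Theorems \ref{main} and \ref{compress}. The matching lower bound, Theorem \ref{lower}, applies to every estimator built on the centers. Theorems \ref{main} and \ref{penalty} also give the exact order of the largest harmless additional penalty. No operator monotonicity is assumed; without subsampling, this assumption was removed earlier by Gupta and Sivananthan \cite{Gupta}.

Several earlier ideas enter the proofs. Chatalic et al.\ \cite{Chatalic} showed that the effective dimension governs the uniform Nystr\"om approximation of a kernel mean embedding. Up to logarithms, their rate is the one we find for bounded kernels in the RKHS-norm in the saturated range. A combination of average and maximal leverage appears in the analysis of random features by Rudi and Rosasco \cite{RR}. Our construction of an approximant corrects Monte Carlo errors on independent batches, as in Krieg's multilevel method \cite{Krieg}, but runs from fine to coarse scales. The lower bound uses the classical device of a function vanishing at all sample points \cite{Novak}.

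Section 2 introduces the scheme and the assumptions and compares the results with earlier ones. Section 3 contains the error analysis. Section 4 describes a compression step which removes a remaining logarithm, and Section 5 proves the lower bounds.

\section{Multi-penalty learning via vector-valued RKHS}
Let $Y$ be a real separable Hilbert space and $\HH$ a separable RKHS of functions $X\to Y$, with $f(x)=K_x^*f$. We suppose that the operators $K_x:Y\to\HH$ depend measurably on $x$ and that $\Tr(K_x^*K_x)\le\kappa^2$. Norms and inner products without a subscript refer to $\HH$ or to operators on it. The sample $\zz=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ with marginal $\rho_X$. Put
$$L=\int_XK_xK_x^*\,d\rho_X(x),\qquad L_\xx=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^*,\qquad S_\xx^*\yy=\frac1m\sum_{i=1}^mK_{x_i}y_i .$$
For any other tuple $\xx'$ of inputs, $L_{\xx'}$ is the corresponding average. We scale the kernel so that $\|L\|\le1$. The positive eigenvalues of $L$ are $t_1\ge t_2\ge\dots$, with eigenvectors $e_i$ orthonormal in $\HH$. The norm of $L^2(\rho_X)$ is $\|f\|_\rho=\|L^{1/2}f\|$, and for $t>0$ we write $\|f\|_t=\|(L+t)^{1/2}f\|$.

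The centers are $\xx_s=(x_1,\dots,x_s)$ with $s\le m$; a uniformly chosen subset has the same law. Let $\HH^{\xx_s}$ be the closed span of $\{K_{x_i}c:i\le s,\ c\in Y\}$ and $P$ the orthogonal projection onto it. Starting from $f^{s,0}_{\zz,\la}=0$, define for $k=1,\dots,q$
\begin{equation}\label{scheme}
f^{s,k}_{\zz,\la}=\argmin_{f\in\HH^{\xx_s}}\Big\{\frac1m\sum_{i=1}^m\|f(x_i)-y_i\|_Y^2+\la_0\|f-f^{s,k-1}_{\zz,\la}\|^2+\sum_{j=1}^p\la_j\|B_jf\|^2\Big\}.
\end{equation}
Here $\la_0>0$, $\la_j\ge0$, and the $B_j$ are bounded operators on $\HH$ which may depend on the data. For $q=1$ this is the estimator of \cite{RS}. Further steps raise the qualification, as in iterated Tikhonov regularization, and reuse the same system matrix. With
$$B=\sum_{j=1}^p\la_jB_j^*B_j,\qquad G_B=\big(P(L_\xx+B)P+\la_0\big)^{-1}P,$$
the normal equations of (\ref{scheme}) read
\begin{equation}\label{normal}
f^{s,k}_{\zz,\la}=G_B\big(S_\xx^*\yy+\la_0f^{s,k-1}_{\zz,\la}\big).
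\end{equation}
The operator $G_B$ is self-adjoint and nonnegative, and $h=G_Bv$ is the unique element of $\HH^{\xx_s}$ with $P(L_\xx+\la_0+B)h=Pv$. We measure the additional penalties by
\begin{equation}\label{Dla}
\mathcal D_\la=\la_0^{-1/2}\|(L+\la_0)^{-1/2}B\|\le\|B\|/\la_0 .
\end{equation}

The following three assumptions are in force throughout.

\begin{assumption}[Noise condition]\label{noise}
We have $\EE\|y\|_Y^2<\infty$, the risk $\EE\|f(x)-y\|_Y^2$ has a minimizer $f_\HH$ over $\HH$, and almost surely $\EE(\|y-f_\HH(x)\|_Y^k\mid x)\le\frac12k!\Sigma^2M^{k-2}$ for all integers $k\ge2$.
\end{assumption}

\begin{assumption}[Source condition]\label{source}
We have $f_\HH\in\Omega_{\phi,R}=\{\phi(L)g:\|g\|\le R\}$, where the index function $\phi:[0,1]\to[0,1]$ is continuous, nondecreasing and positive on $(0,1]$.
\end{assumption}

\begin{assumption}[Capacity and embedding condition]\label{capacity}
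For some $A\ge1$ and $0<\gamma\le\al\le1$,
$$\NN(t):=\Tr\big((L+t)^{-1}L\big)\le At^{-\gamma}\quad(0<t\le1),\qquad\sum_it_i^{\al-1}\|e_i(x)\|_Y^2\le A\quad\text{for almost all }x.$$
\end{assumption}

The second inequality is the embedding condition of \cite{Fischer}. For $\al=1$ it holds with any $A\ge\kappa^2$, so it adds nothing to the hypotheses of \cite{RS}. The first holds with $\gamma=1$ in general, and with $\gamma=1/b$ if $t_i\lesssim i^{-b}$, $b>1$ \cite{Caponnetto}.

Let $\NN_x(t)=\Tr(K_x^*(L+t)^{-1}K_x)$, so that $\EE\,\NN_x(t)=\NN(t)$. Elements of $\ker L$ vanish almost everywhere, hence $\NN_x(t)=\sum_i\|e_i(x)\|_Y^2/(t_i+t)$ for almost all $x$. The inequality $t_i^{1-\al}t^\al\le t_i+t$ and the Cauchy--Schwarz inequality give, for almost all $x$, all $t>0$ and all $v\in\HH$,
\begin{equation}\label{sup}
\NN_x(t)\le At^{-\al},\qquad\|v(x)\|_Y^2\le A\|L^{(1-\al)/2}v\|^2 .
\end{equation}

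A \emph{weight} is a nondecreasing function $\psi:[0,1]\to[0,\infty)$, positive on $(0,1]$, such that $\psi(t)/\sqrt t$ is nonincreasing. The weights $1$ and $\sqrt t$ give the two standard norms. For $0<t\le1$ we have $\psi(u)\le\psi(t)\sqrt{(u+t)/t}$, and therefore
\begin{equation}\label{weight}
\|\psi(L)v\|\le\psi(t)\,t^{-1/2}\|v\|_t .
\end{equation}

\begin{definition}
The {\bf subsampling modulus} of $\phi$ is, for $0<\mu\le1$,
$$\phi_*(\mu)=\sup_{0<t\le1}\phi(t)W(\mu,t),\qquad W(\mu,t)^2=\min\Big\{1,\ \frac\mu t,\ \frac{\mu^{1+\al-\gamma}}{t^{1+\al}}\Big\}.$$
\end{definition}

With $\nu=\mu^{1-\gamma/\al}$, the three entries realize the minimum on $(0,\mu]$, $[\mu,\nu]$ and $[\nu,1]$, respectively. The function $\phi_*$ is nondecreasing, $\phi\le\phi_*\le1$, and $\phi_*(c\mu)\le c\,\phi_*(\mu)$ for $1\le c\le1/\mu$. For $\phi(t)=t^r$ the supremum is attained at $\mu$, $\nu$ or $1$. This gives $\phi_*(\mu)=\mu^{r_*}$ with
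\begin{equation}\label{rstar}
r_*=\begin{cases}r,&0\le r\le\frac12,\\[1mm]
\frac12+\big(r-\frac12\big)\big(1-\frac\gamma\al\big),&\frac12\le r\le\frac{1+\al}2,\\[1mm]
\frac{1+\al-\gamma}2,&r\ge\frac{1+\al}2.\end{cases}
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|c|c|}
\hline
&Range&Number of centers&Size of $\|B\|$\\\hline
Rudi et al.\ \cite{Rudi}&$r\le\frac12$, $a=\frac12$&$\la_0^{-1}\log m$&$0$\\\hline
Rastogi and Sampath \cite{RS}&$r\le\frac12$&$\la_0^{-1}\log m$&$\la_0^{r+3/2}$\\\hline
Lin and Cevher \cite{LC18}&all $r$&$\la_0^{-\frac{a+r}{a+\min\{r,1/2\}}}\log m$&$0$\\\hline
This paper&all $r$&$\la_0^{-\frac{a+r}{a+r_*}}$ (sharp)&$\la_0^{r+1}$ (sharp)\\\hline
\end{tabular}
\caption{Conditions for the optimal rate $\la_0^{a+r}$, where $\la_0=m^{-1/(2r+1+\gamma)}$, $\phi(t)=t^r$, $\psi(t)=t^a$ and $\al=1$. If both $r>1/2$ and $a>0$, the last row uses the step of Section 4 to avoid a logarithm.}\label{table}
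\end{table}

Table \ref{table} lists the results closest to ours. The theorem of \cite{RS} assumes that $\phi$ is operator monotone, that $\phi^2$ is concave, that $\la_0\gtrsim m^{-1/2}$, and that $\Delta_s^2\le\la_0$, where $\Delta_s=\|L^{1/2}(I-P)\|$. For $r\ge1/2$ the bound of Lin and Cevher contains the term $\Delta_s^{2a+1}$. Under the embedding condition $\Delta_s^2\lesssim(s^{-1}\log s)^{1/\al}$, so this term is bounded by $s^{-(a+1/2)/\al}$ up to logarithms. Our subsampling term is $s^{-(a+r_*)/\al}$, which is polynomially smaller whenever $r>1/2$ and $\gamma<\al$. This gain is present already for scalar outputs and a single penalty. For $r\le1/2$ the exponent is the known one and only the logarithm changes. As for the penalties, the multi-penalty analyses \cite{Guo,Yu}, which do not involve subsampling, take $\|B\|$ of order $\la_0^{2r+1}$ for $0\le r\le1/2$. This is also smaller than $\la_0^{r+1}$ when $r>0$.

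\section{Convergence issues}
Fix the number of steps $q\ge1$ and $0<\eta<1$, and put
$$\ell=\log\frac{3q+4}\eta,\qquad c_\al=\frac{34}{1-2^{-\al}},\qquad\mu_n=\Big(\frac{c_\al A\ell}n\Big)^{1/\al},\qquad\tau_n=\Big(\frac{c_\al A(\ell+\log2n)}n\Big)^{1/\al}.$$
Then $\ell>1$, $c_\al\ge68$ and $\mu_n\le\tau_n$, and both sequences decrease. In Sections 3 and 4, $C$ denotes constants depending only on $A$ and $q$, and $C'$ denotes constants of the form $C(R+M+\Sigma)$.

We use two known inequalities. The first goes back to \cite{Pinelis} and is stated in this form in \cite[Proposition 2]{Caponnetto}. The second is \cite[Theorem 7.7.1]{Tropp} applied to both signs. It passes from matrices to operators by compression to finite-dimensional subspaces; see also \cite{Minsker}.

\begin{proposition}\label{bernstein}
\begin{enumerate}[(i)]
\item Let $\xi_1,\dots,\xi_m$ be independent copies of a random element $\xi$ of $\HH$ with $\EE\|\xi-\EE\xi\|^k\le\frac12k!S^2Q^{k-2}$ for all $k\ge2$. Then $\|\frac1m\sum_i\xi_i-\EE\xi\|\le2(Q/m+S/\sqrt m)\ell$ with probability at least $1-2e^{-\ell}$.
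\item Let $Z_1,\dots,Z_n$ be independent, centered, self-adjoint Hilbert--Schmidt operators with $\|Z_i\|\le D$ and $\sum_i\EE Z_i^2\preceq V$. Then for $u\ge\|V\|^{1/2}+D/3$,
$$\mathrm{Prob}\Big\{\Big\|\sum_iZ_i\Big\|>u\Big\}\le8\,\frac{\Tr V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Du/3}\Big).$$
\end{enumerate}
\end{proposition}

The next estimates are standard consequences. Write
$$\mathcal S(t)=\Big(\frac{M+R}{mt}+(\Sigma+R)\sqrt{\frac{\NN(t)}{mt}}\Big)\ell .$$

\begin{proposition}\label{sampling}
\begin{enumerate}[(i)]
\item Let $\xx'$ consist of $n$ independent inputs, with $\tau_n\le1$. With probability at least $1-e^{-\ell}$,
\begin{equation}\label{cov}
\pm(L_{\xx'}-L)\preceq\tfrac12(L+t)\qquad\text{for all }t\ge\tau_n .
\end{equation}
\item Let $0<t\le1$, and let $\zeta$ be either $S_\xx^*\yy-L_\xx f_\HH$ or $(L-L_\xx)v$ with $v$ fixed and $\|v\|\le R$. With probability at least $1-2e^{-\ell}$ we have $\|(L+t)^{-1/2}\zeta\|\le4A\sqrt t\,\mathcal S(t)$.
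\end{enumerate}
\end{proposition}
\begin{proof}
(i) It suffices to take $t=\tau_n$. Let $D=At^{-\al}$, so that $1\le D\le n/(10(\ell+\log2n))$, and let $Z_i=(L+t)^{-1/2}(K_{x_i'}K_{x_i'}^*-L)(L+t)^{-1/2}$. By (\ref{sup}), $\|Z_i\|\le D$ and $\sum_i\EE Z_i^2\preceq nD\,L(L+t)^{-1}$. Let $V$ be the last operator with one largest eigenvalue raised to $nD$. Then $\Tr V/\|V\|\le1+\NN(t)\le2D$. With $u=n/2$, Proposition \ref{bernstein}(ii) bounds the failure probability by $16De^{-3n/(28D)}\le2ne^{-n/(10D)}\le e^{-\ell}$.

(ii) The variable $(L+t)^{-1/2}K_x(y-f_\HH(x))$ is centered because $f_\HH$ minimizes the risk. Its norm is at most $\NN_x(t)^{1/2}\|y-f_\HH(x)\|_Y$, so Proposition \ref{bernstein}(i) applies with $Q=M\sqrt{A/t}$ and $S=\Sigma\sqrt{\NN(t)}$. Since $\|v(x)\|_Y\le\sqrt AR$, it also applies to $(L+t)^{-1/2}K_xv(x)$ with $Q=2AR/\sqrt t$ and $S=R\sqrt{A\NN(t)}$.
\end{proof}

The improvement in the subsampling size comes from the following proposition. It approximates one fixed function, whereas $\Delta_s$ measures the approximation of a whole ball at once.

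\begin{proposition}\label{approx}
Let $f\in\Omega_{\phi,R}$ be fixed and suppose $\mu:=\mu_s\le1$. With probability at least $1-e^{-\ell}$ there exists $h\in\HH^{\xx_s}$ such that
$$\|f-h\|_\mu\le\sqrt{20A\mu}\;R\,\phi_*(\mu).$$
\end{proposition}
\begin{proof}
Put $u_k=2^k\mu$, and let $J$ be the largest index with $u_J\le1$. Let $Q_k$ be the spectral projection of $L$ for $[u_k,\infty)$, so that $Q_{J+1}=0$. For $0\le k\le J$ take disjoint batches of $n_k=\lceil16Au_k^{-\al}\rceil$ centers, and let $L_k$ be the average of $K_xK_x^*$ over the $k$-th batch. The number of centers used is at most $17A\mu^{-\al}/(1-2^{-\al})=s/(2\ell)$. Define
$$w_0=L^{-1}Q_0f,\qquad\xi_k=(L-L_k)w_k,\qquad w_{k+1}=L^{-1}Q_{k+1}\xi_k,\qquad h=\sum_{k=0}^JL_kw_k\in\HH^{\xx_s},$$
where $L$ is inverted on the range of $Q_0$. Since $L_kw_k=Lw_k-\xi_k$,
\begin{equation}\label{telescope}
f-h=(I-Q_0)f+\sum_{k=0}^J(I-Q_{k+1})\xi_k .
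\end{equation}
Given the earlier batches, $w_k$ is fixed and $\xi_k$ is a centered average of $n_k$ independent terms. Hence, by (\ref{sup}),
\begin{equation}\label{ak}
a_k:=\EE\|(L+u_k)^{-1/2}\xi_k\|^2\le\frac1{n_k}\EE\int_X\NN_x(u_k)\|w_k(x)\|_Y^2\,d\rho_X(x)\le\frac1{16}\EE\|w_k\|_\rho^2 .
\end{equation}
For $t\ge2u_k$ we have $1/t\le\frac32(t+u_k)^{-1}$. Thus $\EE\|w_{k+1}\|_\rho^2=\EE\|L^{-1/2}Q_{k+1}\xi_k\|^2\le\frac32a_k$, which yields $a_k\le8^{-k}a_0$. For $t<2u_k$ we have $(t+\mu)(t+u_k)\le9u_k^2$. The $\xi_k$ are martingale differences, so (\ref{telescope}) gives
\begin{equation}\label{meansquare}
\EE\|f-h\|_\mu^2\le2\mu R^2\phi(\mu)^2+9\sum_{k=0}^Ju_k^2a_k\le2\mu R^2\phi_*(\mu)^2+18\mu^2a_0 .
\end{equation}

For $a_0$ we estimate the integral in (\ref{ak}) more carefully. Let $\nu=\mu^{1-\gamma/\al}$, and split $w_0=w'+w''$ into its spectral parts in $[\mu,\nu)$ and $[\nu,1]$. The source condition, (\ref{sup}) and the definition of $\phi_*$ give
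$$\|w'\|_\rho^2\le R^2\sup_{\mu\le t\le\nu}\frac{\phi(t)^2}t\le\frac{R^2\phi_*(\mu)^2}\mu,\qquad
\|w''(x)\|_Y^2\le AR^2\sup_{\nu\le t\le1}\frac{\phi(t)^2}{t^{1+\al}}\le\frac{AR^2\phi_*(\mu)^2}{\mu^{1+\al-\gamma}}.$$
We pair the first bound with $\NN_x(\mu)\le A\mu^{-\al}$ and the second with $\EE\,\NN_x(\mu)\le A\mu^{-\gamma}$. Then
$$\int_X\NN_x(\mu)\|w_0(x)\|_Y^2\,d\rho_X(x)\le4A^2\mu^{-1-\al}R^2\phi_*(\mu)^2,$$
and so $a_0\le AR^2\phi_*(\mu)^2/(4\mu)$. By (\ref{meansquare}), $\EE\|f-h\|_\mu^2\le7A\mu R^2\phi_*(\mu)^2$.

By Markov's inequality, $h$ violates the claimed bound with probability at most $7/20<1/e$. The $s$ centers suffice for $\lceil\ell\rceil\le2\ell$ independent repetitions of the construction. All of them fail with probability at most $e^{-\ell}$.
\end{proof}

This construction is used only in the analysis. The estimator (\ref{scheme}) needs neither the batches nor the spectrum of $L$.

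\begin{theorem}\label{main}
Let $\max\{\tau_m,\mu_s\}\le\la_0\le1$. With confidence $1-\eta$, for all additional penalties and all weights $\psi$ such that $t^{-q}\psi(t)\phi(t)$ is nonincreasing,
$$\|\psi(L)(f^{s,q}_{\zz,\la}-f_\HH)\|\le C\psi(\la_0)\big\{R\phi(\la_0)+R\,\mathcal D_\la+\mathcal S(\la_0)\big\}+CR\,\psi(\min\{\la_0,\tau_s\})\,\phi_*(\mu_s).$$
\end{theorem}
\begin{proof}
Write $f=f_\HH$, and let $G$ be $G_B$ with $B=0$. Put $U=\la_0(L+\la_0)^{-1}$, $U_\xx=\la_0(L_\xx+\la_0)^{-1}$ and
$$\zeta_0=S_\xx^*\yy-L_\xx f,\qquad\zeta_j=(L-L_\xx)U^jf,\qquad v_j=(I-U)U^{j-1}f\qquad(1\le j\le q).$$
The functions $U^jf$ and $v_j$ are deterministic elements of $\Omega_{\phi,R}$. We work on the event where the following hold:
\begin{enumerate}[(a)]
\item the inequality (\ref{cov}) for $\xx$, and also for $\xx_s$ if $\tau_s<\la_0$;
\item the bound of Proposition \ref{sampling}(ii) for $\zeta_0,\dots,\zeta_q$ with $t=\la_0$;
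\item the conclusion of Proposition \ref{approx} for $v_1,\dots,v_q$, with approximants $h_1,\dots,h_q$.
\end{enumerate}
By the union bound, its complement has probability at most $(3q+4)e^{-\ell}=\eta$.

\emph{Step 1: the empirical norm.} Let $|v|=\|(L_\xx+\la_0)^{1/2}v\|$. By (a) and (\ref{weight}),
\begin{equation}\label{norms}
\tfrac12\|v\|_{\la_0}^2\le|v|^2\le\tfrac32\|v\|_{\la_0}^2,\qquad\|\psi(L)v\|\le\sqrt2\,\psi(\la_0)\la_0^{-1/2}|v| .
\end{equation}
For $h=G_Bv$ we have $|h|^2\le|h|^2+\langle Bh,h\rangle=\langle v,h\rangle$. Therefore
\begin{equation}\label{resolvent}
|G_Bv|\le\|(L_\xx+\la_0)^{-1/2}v\|\le\sqrt2\,\|(L+\la_0)^{-1/2}v\| .
\end{equation}
In particular $|\la_0G_Bv|\le|v|$ and $|GL_\xx v|\le\|L_\xx^{1/2}v\|\le|v|$. Hence $E:=I-GL_\xx$ satisfies $|Ev|\le2|v|$.

\emph{Step 2: the iteration without noise and additional penalties.} Let $\bar f^0=0$ and $\bar f^k=G(L_\xx f+\la_0\bar f^{k-1})$. The operator $\Pi=G(L_\xx+\la_0)$ is the projection onto $\HH^{\xx_s}$ which is orthogonal with respect to $|\cdot|$. From $\Pi\bar f^{k-1}=\bar f^{k-1}$ we get $f-\bar f^k=E(f-\bar f^{k-1})=E^kf$. Moreover $GL_\xx=\Pi(I-U_\xx)$ and $U_\xx-U=(L_\xx+\la_0)^{-1}(L-L_\xx)U$, so
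$$E-U=(I-\Pi)(I-U)+\Pi(U_\xx-U)=(I-\Pi)(I-U)+G(L-L_\xx)U .$$
Inserting this in $E^k-U^k=\sum_{j=1}^kE^{k-j}(E-U)U^{j-1}$ gives, for $k\le q$,
\begin{equation}\label{expansion}
f-\bar f^k=U^kf+\sum_{j=1}^kE^{k-j}\big\{(I-\Pi)v_j+G\zeta_j\big\}.
\end{equation}
Since $\mu_s\le\la_0$, we have $\|v\|_{\la_0}\le\sqrt{\la_0/\mu_s}\,\|v\|_{\mu_s}$. Thus (b), (c), (\ref{norms}) and (\ref{resolvent}) imply
\begin{equation}\label{twoterms}
|(I-\Pi)v_j|\le|v_j-h_j|\le C\sqrt{\la_0}\,R\phi_*(\mu_s),\qquad|G\zeta_j|\le C\sqrt{\la_0}\,\mathcal S(\la_0).
\end{equation}
By (a) and (\ref{resolvent}) we also have $|G\zeta_j|\le\|U^jf\|_{\la_0}\le\sqrt{\la_0}R$. We use this last bound in (\ref{expansion}), together with $\phi_*\le1$ and $\|v\|\le\la_0^{-1/2}|v|$, and obtain
\begin{equation}\label{bounded}
\|\bar f^k\|\le CR\qquad(k\le q).
\end{equation}

\emph{Step 3: the subsampling terms.} We claim that, for $0\le i<q$,
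\begin{equation}\label{subterm}
\|\psi(L)E^i(I-\Pi)v_j\|\le CR\,\psi(\min\{\la_0,\tau_s\})\,\phi_*(\mu_s).
\end{equation}
If $\tau_s\ge\la_0$, this follows from (\ref{norms}) and (\ref{twoterms}). Let $\tau_s<\la_0$ and put $d=(I-P)v_j$. By (c), $\|d\|\le\|v_j-h_j\|\le CR\phi_*(\mu_s)$. The function $d$ vanishes at the centers, so $L_{\xx_s}d=0$. We apply (\ref{cov}) with $t=\tau_s\ge\tau_m$, first to $\xx_s$ and then to $\xx$. This gives
$$\|L^{1/2}d\|^2\le\tau_s\|d\|^2,\qquad\|L_\xx^{1/2}d\|^2\le2\tau_s\|d\|^2 .$$
As $Gd=0$, we have $(I-\Pi)v_j=(I-\Pi)d=Ed$. Hence
$$E^i(I-\Pi)v_j=d-\sum_{l=0}^iE^lGL_\xx d .$$
By (\ref{weight}) with $t=\tau_s$, the first term satisfies $\|\psi(L)d\|\le\sqrt2\,\psi(\tau_s)\|d\|$. The sum has $|\cdot|$-norm at most $2^q\|L_\xx^{1/2}d\|\le C\sqrt{\tau_s}\|d\|$. Now (\ref{norms}) and $\psi(\la_0)\sqrt{\tau_s/\la_0}\le\psi(\tau_s)$ prove (\ref{subterm}).

\emph{Step 4: the noise and the additional penalties.} The definition of $\bar f^k$ can be rewritten as $\bar f^k=G_B(L_\xx f+\la_0\bar f^{k-1}+B\bar f^k)$. Subtracting this from (\ref{normal}) gives
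$$f^{s,k}_{\zz,\la}-\bar f^k=G_B(\zeta_0-B\bar f^k)+\la_0G_B\big(f^{s,k-1}_{\zz,\la}-\bar f^{k-1}\big).$$
By induction, (\ref{resolvent}), (b) and (\ref{bounded}),
$$|f^{s,k}_{\zz,\la}-\bar f^k|\le\sqrt2\sum_{j=1}^k\|(L+\la_0)^{-1/2}(\zeta_0-B\bar f^j)\|\le C\sqrt{\la_0}\,\{\mathcal S(\la_0)+R\,\mathcal D_\la\}.$$
We combine this with (\ref{norms}), (\ref{expansion}), (\ref{twoterms}) and (\ref{subterm}). For every weight $\psi$ and every $k\le q$,
\begin{equation}\label{allk}
\|\psi(L)(f^{s,k}_{\zz,\la}-f)\|\le\|\psi(L)U^kf\|+C\psi(\la_0)\{R\,\mathcal D_\la+\mathcal S(\la_0)\}+CR\,\psi(\min\{\la_0,\tau_s\})\phi_*(\mu_s).
\end{equation}
Finally, $\psi(t)\phi(t)\la_0^q(t+\la_0)^{-q}\le\psi(\la_0)\phi(\la_0)$. For $t\le\la_0$ this follows from monotonicity, and for $t>\la_0$ from the hypothesis on $t^{-q}\psi(t)\phi(t)$. Hence $\|\psi(L)U^qf\|\le R\psi(\la_0)\phi(\la_0)$, and the theorem follows.
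\end{proof}

\begin{remark}
The proof also covers the setting of \cite[Theorem 3.1]{RS}. Let the centers be arbitrary with $\Delta_s^2\le\la_0$, and let $\phi(t)/\sqrt t$ be nonincreasing, as it is when $\phi^2$ is concave. Then $\|(L+\la_0)^{1/2}(I-P)\|^2\le2\la_0$, so
$$\|(I-P)v_j\|_{\la_0}\le2\la_0\|(L+\la_0)^{-1/2}v_j\|\le2\sqrt{\la_0}R\phi(\la_0).$$
Taking $h_j=Pv_j$ in (\ref{twoterms}) gives Theorem \ref{main} without its last term. Compared with \cite{RS}, the term $\|B\|/\la_0^{3/2}$ is replaced by $\mathcal D_\la\le\|B\|/\la_0$, and the condition $\la_0\gtrsim m^{-1/2}$ by $\la_0\ge\tau_m$.
\end{remark}

We now choose the parameters. Put
$$\Psi(t)=t^{\frac{1+\gamma}2}\phi(t),\qquad\la_*=\Psi^{-1}(m^{-1/2}),\qquad\varepsilon_m=\psi(\la_*)\phi(\la_*).$$
Under the decay $t_i\asymp i^{-1/\gamma}$, the rate $\varepsilon_m$ is known to be minimax optimal; see \cite{Caponnetto,Blanchard} for power functions, and \cite{RS17} for general source conditions in the two standard norms. From now on $m$ is so large that $m^{-1/2}\le\phi(1)$ and $\tau_m\le m^{-1/(1+\gamma)}$.

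\begin{theorem}\label{rates}
Let $\psi$ be a weight such that $t^{-q}\psi(t)\phi(t)$ is nonincreasing, and let $\mu_s\le1$. Take $\la_0=\max\{\la_*,\mu_s\}$ and suppose $\mathcal D_\la\le\phi(\la_0)$, which holds if $\|B\|\le\la_0\phi(\la_0)$. Then with confidence $1-\eta$,
$$\|\psi(L)(f^{s,q}_{\zz,\la}-f_\HH)\|\le C'\ell\,\big\{\varepsilon_m+\psi(\min\{\la_0,\tau_s\})\,\phi_*(\mu_s)\big\}.$$
\end{theorem}
\begin{proof}
Since $\phi\le1$, we have $\la_0\ge m^{-1/(1+\gamma)}\ge\tau_m$, so Theorem \ref{main} applies. From $1/m\le\la_0^{1+\gamma}\phi(\la_0)^2$ and the definition of $\la_0$ we get
\begin{equation}\label{balance}
\mathcal S(\la_0)\le C'\ell\,\phi(\la_0),\qquad\psi(\la_0)\phi(\la_0)\le\varepsilon_m+\psi(\mu_s)\phi_*(\mu_s).
\end{equation}
It remains to note that $\mu_s\le\min\{\la_0,\tau_s\}$.
\end{proof}

\begin{remark}\label{holder}
Let $\phi(t)=t^r$ and $\psi(t)=t^a$, with $r\ge0$, $0\le a\le\frac12$ and $0<a+r\le q$. Fix $\eta$ and put
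\begin{equation}\label{sigma}
\sigma=\frac{\al(a+r)}{(a+r_*)(2r+1+\gamma)}<1,
\end{equation}
with $r_*$ from (\ref{rstar}). If $a=0$ or $r\le1/2$, Theorem \ref{rates} gives the optimal rate $m^{-\frac{a+r}{2r+1+\gamma}}$ with $s\asymp m^\sigma$. In the other cases it does so with $s\asymp m^\sigma(\log m)^{a/(a+r_*)}$.

For example, let $\al=1$, $\gamma=1/2$ and $r=1$. The estimator of \cite{RS} itself, with $q=1$, is optimal in the RKHS-norm with $m^{8/21}$ centers, where \cite{LC18} requires $m^{4/7}\log m$. In the $L^2$-norm, with $q=2$, the exponent falls from $3/7$ to $12/35$.
\end{remark}

\begin{remark}
Manifold penalties may be larger still. Let $\xx'$ consist of $n\ge m$ independent labeled and unlabeled inputs, and consider
$$\langle Bf,f\rangle=\frac{\la_1}{n^2}\sum_{i<j}\omega_{ij}\|f(x_i')-f(x_j')\|_Y^2$$
with arbitrary, possibly data-dependent, $\omega_{ij}\in[0,1]$. Then $B\preceq\la_1L_{\xx'}$. On the event (\ref{cov}) for $\xx'$ we have $\|(L+\la_0)^{-1/2}B^{1/2}\|^2\le\frac32\la_1$ and $\|B\|\le2\la_1$, so $\mathcal D_\la\le\sqrt3\,\la_1/\sqrt{\la_0}$. Thus $\la_1\le\frac12\la_0^{1/2}\phi(\la_0)$ is admissible in Theorem \ref{rates}, with confidence $1-2\eta$. This exceeds the choice $\la_0^{3/2}\phi(\la_0)$ of \cite{RS} by a factor of order $1/\la_0$.
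\end{remark}

\section{A compression approach for Nystr\"om approximants}
The bound of Theorem \ref{rates} contains a logarithm through $\tau_s$. We remove it by computing an approximant on slightly more centers and then transferring it to $s$ centers. The logarithm remains in the cost of training, but not in the size of the predictor.

Let $s'=\lceil3s\log s\rceil\le m$ and $\tilde f=f^{s',q}_{\zz,\la}$. Let $\tilde\xx_s$ be $s$ independent draws from $\rho_X$ which are independent of the data used for $\tilde f$. They may be unlabeled or held-out inputs. Define
\begin{equation}\label{compression}
f_\zz=\argmin_{h\in\HH^{\tilde\xx_s}}\Big\{\frac1m\sum_{i=1}^m\|h(x_i)-\tilde f(x_i)\|_Y^2+\mu_s\|h-\tilde f\|^2\Big\}.
\end{equation}

\begin{theorem}\label{compress}
Under the hypotheses of Theorem \ref{rates}, with $\la_0=\max\{\la_*,\mu_s\}$, we have with confidence $1-2\eta$
$$\|\psi(L)(f_\zz-f_\HH)\|\le C'\ell\,\big\{\varepsilon_m+\psi(\mu_s)\,\phi_*(\mu_s)\big\}.$$
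\end{theorem}
\begin{proof}
Write $\mu=\mu_s$ and $e=\tilde f-f_\HH$. The condition $\mu\le1$ forces $s\ge68$. Hence $2s'\le s^2$ and $\ell+\log2s'\le3\ell\log s$, which gives $\tau_m\le\tau_{s'}\le\mu$. The function $t^{-q}\phi(t)$ is nonincreasing because $t^{-q}\psi(t)\phi(t)$ is. So Theorem \ref{main} applies to $\tilde f$ with both weights $\psi$ and $1$. By (\ref{balance}), on the event used in its proof,
\begin{equation}\label{pilot}
\|\psi(L)e\|\le C'\ell\{\psi(\la_0)\phi(\la_0)+\psi(\mu)\phi_*(\mu)\},\qquad\|e\|\le C'\ell\{\phi(\la_0)+\phi_*(\mu)\}.
\end{equation}
We condition on the data used for $\tilde f$ and apply Proposition \ref{approx} twice with the centers $\tilde\xx_s$: to $f_\HH$, and to $e$ with index function $1$ and radius $\|e\|$. Outside an event of probability $2e^{-\ell}\le\eta$, there is $h\in\HH^{\tilde\xx_s}$ with
$$\|\tilde f-h\|_\mu\le C\sqrt\mu\,\{R\phi_*(\mu)+\|e\|\}.$$
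By (\ref{cov}) with $t=\mu$ and the minimality in (\ref{compression}), $\|\tilde f-f_\zz\|_\mu\le\sqrt3\,\|\tilde f-h\|_\mu$. Then (\ref{weight}) gives
$$\|\psi(L)(\tilde f-f_\zz)\|\le C\psi(\mu)\{R\phi_*(\mu)+\|e\|\}.$$
The claim follows from (\ref{pilot}), $\psi(\mu)\le\psi(\la_0)$ and (\ref{balance}).
\end{proof}

For fixed $\eta$, the last term in Theorem \ref{compress} has order $\psi(s^{-1/\al})\phi_*(s^{-1/\al})$. In the setting of Remark \ref{holder}, $s\asymp m^\sigma$ centers therefore suffice in every case.

\section{Optimality issues}
\subsection{The subsampling size}
We show that no function in the Nystr\"om space does better in the worst case. The bound applies to every estimator with values in that space, even one that knows $f_\HH$ and $\rho_X$.

\begin{theorem}\label{lower}
Let $0<\gamma<\al\le1$ and let $\phi$ be an index function. There exist a countable set $X$, a probability measure $\rho_X$ and a bounded scalar kernel, satisfying Assumption \ref{capacity} and $t_i\asymp i^{-1/\gamma}$, with the following property. For every $s\ge1$ there is $f\in\Omega_{\phi,R}$ such that, with probability at least $3/4$ over $s$ independent centers, every weight $\psi$ satisfies
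$$\inf_{h\in\HH^{\xx_s}}\|\psi(L)(f-h)\|\ge cR\,\psi(s^{-1/\al})\,\phi_*(s^{-1/\al}).$$
The constants $A$ and $c>0$, and those in the eigenvalue decay, depend only on $\al$ and $\gamma$.
\end{theorem}
\begin{proof}
In this proof all constants depend only on $\al$ and $\gamma$. Put $\theta=\gamma/\al\in(0,1)$ and $u_j=2^{-j/\al}$ for $j\ge0$. Let $k_j$ maximize $\phi(u_k)W(u_j,u_k)$ over $k\in\{0,\dots,j\}$. Both $\phi(t)$ and $tW(u_j,t)$ are nondecreasing in $t$, and $W(u_j,t)=1$ for $t\le u_j$. Rounding $t$ up to one of $u_0,\dots,u_j$ therefore shows that
\begin{equation}\label{maximizer}
\phi(u_{k_j})W(u_j,u_{k_j})\ge2^{-1/\al}\phi_*(u_j).
\end{equation}

\emph{The measure.} Let $X$ be the disjoint union of sets $X_j$ and points $o_k$, for $j,k\ge0$. The set $X_j$ has $\lceil2^{\theta j}\rceil$ points, each of mass $2^{-j}$, and $o_k$ has mass $2^{-k}$. Thus the mass of $X_j$ lies between $2^{-(1-\theta)j}$ and twice that number. The total mass $Z\ge1$ is finite, and $\rho_X$ is mass divided by $Z$.

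Call $j$ \emph{wide} if $k_j\le(1-\theta)j$, and \emph{narrow} otherwise. To each $j$ we attach a \emph{block} $F_j$ of \emph{rank} $k_j$.
\begin{itemize}
\item If $j$ is wide, $F_j$ is the union of $\{o_{k_j}\}$ and all $X_i$ with $i$ wide and $k_i=k_j$.
\item If $j$ is narrow, $F_j$ consists of $2^{j-k_j}$ points of $X_j$. This is possible because $j-k_j<\theta j$.
\end{itemize}
Two blocks are either disjoint, or equal and of the same rank. A block of rank $k$ meets $X_i$ only if $i\ge k$. Its mass lies between $2^{-k}$ and $C2^{-k}$; in the wide case this follows by summing a geometric series over the indices $i$ with $(1-\theta)i\ge k$. Consequently
\begin{equation}\label{fraction}
\frac{\rho_X(F_j\cap X_j)}{\rho_X(F_j)}\ge c\min\{1,2^{k_j-(1-\theta)j}\}=c\,\frac{u_{k_j}}{u_j}\,W(u_j,u_{k_j})^2 .
\end{equation}

\emph{The kernel.} Let $V_n\subset L^2(\rho_X)$ be spanned by the indicators of the points of $X_0\cup\dots\cup X_n$ and of the blocks of rank at most $n$. Put $V_{-1}=\{0\}$. Let $(\chi_i)$ list orthonormal bases of the spaces $V_n\ominus V_{n-1}$ in order, put $t_i=u_n$ for $\chi_i\in V_n\ominus V_{n-1}$, and define
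$$K(x,x')=\sum_it_i\chi_i(x)\chi_i(x').$$
There are at most $n+1$ distinct wide blocks and at most $1+n/(1-\theta)$ narrow blocks of rank at most $n$. Hence $\dim V_n\asymp2^{\theta n}=u_n^{-\gamma}$. It follows that $t_i\asymp i^{-1/\gamma}$ and, since $\gamma<1$, that $\sum_it_i/(t_i+t)\le Ct^{-\gamma}$.

The space $V_n$ is spanned by indicators of disjoint cells. These are the points of $X_0\cup\dots\cup X_n$ and the nonempty remainders of the blocks of rank at most $n$ after those points are removed. A nonempty remainder of a block of rank $k$ has mass at least $2^{-k}$, because it contains $o_k$ or is a whole narrow block. The quantity $d_n(x)=\sum_{\chi_i\in V_n}\chi_i(x)^2$ is the reciprocal of the probability of the cell containing $x$, or zero if there is no such cell. Thus
$$d_n(x)\le Z\big(2^k\mathbf 1_{n\ge k}+2^j\mathbf 1_{n\ge j}\big),$$
where $k$ is the rank of the block containing $x$, $j$ is the index with $x\in X_j$, and a term is omitted if its index does not exist. Therefore
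$$\sum_it_i^\al\chi_i(x)^2=\sum_{n\ge0}2^{-n}\big(d_n(x)-d_{n-1}(x)\big)=\frac12\sum_{n\ge0}2^{-n}d_n(x)\le2Z .$$
So $K$ is bounded. The functions $e_i=\sqrt{t_i}\chi_i$ form an orthonormal basis of its RKHS with $Le_i=t_ie_i$, and Assumption \ref{capacity} holds. The indicator of a block of rank $k$ lies in $V_k$, and its support is disjoint from those of the generators of $V_{k-1}$. It is therefore an eigenfunction with eigenvalue $u_k$.

\emph{The target.} Given $s$, choose $j$ with $8s\le2^j<16s$. Write $F=F_j$ and $u=u_{k_j}$, and set
$$f=R\,\phi(u)\sqrt{u/\rho_X(F)}\;\mathbf 1_F .$$
The eigenfunction $\sqrt{u/\rho_X(F)}\,\mathbf 1_F$ has norm one in $\HH$, so $f\in\Omega_{\phi,R}$.

Let $T$ be the set of points of $F\cap X_j$ which are not centers. Each point of $X_j$ is a center with probability at most $s2^{-j}\le1/8$. By Markov's inequality, $\rho_X(T)\ge\frac12\rho_X(F\cap X_j)$ with probability at least $3/4$. The function $v=\mathbf 1_T$ belongs to $V_j$. It vanishes at the centers, so it is orthogonal to $\HH^{\xx_s}$ in $\HH$. Furthermore
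$$\langle f,v\rangle=\frac{\langle f,v\rangle_\rho}u=\frac{R\phi(u)\rho_X(T)}{\sqrt{u\rho_X(F)}},\qquad\|\psi(L)^{-1}v\|\le\frac{\sqrt{\rho_X(T)}}{\psi(u_j)\sqrt{u_j}} .$$
For every $h\in\HH^{\xx_s}$, the Cauchy--Schwarz inequality, (\ref{fraction}) and (\ref{maximizer}) now give
$$\|\psi(L)(f-h)\|\ge\frac{\langle f,v\rangle}{\|\psi(L)^{-1}v\|}\ge R\,\psi(u_j)\phi(u)\sqrt{\frac{u_j\,\rho_X(T)}{u\,\rho_X(F)}}\ge cR\,\psi(u_j)\phi_*(u_j).$$
Finally $u_j\ge16^{-1/\al}s^{-1/\al}$, and $\psi\phi_*$ changes by a bounded factor when its argument does.
\end{proof}

Suppose $\gamma<\al$, and let $A$ be at least the constant of Theorem \ref{lower}. By Theorems \ref{compress} and \ref{lower}, the condition for attaining the rate $\varepsilon_m$ with $s$ uniformly sampled centers, over all problems satisfying our assumptions, is
$$\psi(s^{-1/\al})\,\phi_*(s^{-1/\al})=\mathcal O(\varepsilon_m).$$
It is always necessary, and it is sufficient in the range of $s$ covered by Theorem \ref{compress}. For power functions, the least number of centers thus has exact order $m^\sigma$, with $\sigma$ as in (\ref{sigma}). This is a worst-case statement: particular kernels, or other rules for choosing the centers, may need fewer.

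\subsection{The size of the additional penalties}
The condition $\|B\|\lesssim\la_0\phi(\la_0)$ in Theorem \ref{rates} cannot be relaxed for any kernel with $t_i\asymp i^{-1/\gamma}$.

\begin{theorem}\label{penalty}
Let $t_i\asymp i^{-1/\gamma}$, $\phi(0)=0$ and $f_\HH=R\phi(t_1)e_1$. Fix $\eta$, take $\la_0=\la_*$, and let $s$ satisfy $\mu_s\le\la_0$. For every sufficiently large $m$ there is a deterministic rank-one orthogonal projection $B_1$ such that, with confidence $1-2\eta$, for all $\la_1\ge0$ and all weights $\psi$,
$$\big\|\psi(L)\big(f^{s,q}_{\zz,(\la_0,\la_1)}-f^{s,q}_{\zz,(\la_0,0)}\big)\big\|\ge c\,\psi(\la_0)\min\{1,\la_1/\la_0\}.$$
Here $c>0$ does not depend on $m$, $s$, $\la_1$ or $\psi$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on the fixed problem. Let $n$ be the largest index with $t_n\ge320A\la_0$. Since $\la_0\to0$, for large $m$ we have $n\ge2$ and $t_n\le C\la_0$. Let $u=(e_1+e_n)/\sqrt2$, and let $B_1$ be the orthogonal projection onto the span of $u$. Then $B=\la_1\langle u,\cdot\rangle u$. Denote the iterates with and without this penalty by $f_B^k$ and $f_0^k$. We use the notation and the event from the proof of Theorem \ref{main}.

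Apply (\ref{allk}) with weight $1$ and no additional penalty. For $1\le k\le q$ its right-hand side tends to zero. Indeed, $\|U^kf_\HH\|\le R\la_0/t_1$, $\mathcal S(\la_0)\le C\phi(\la_0)$ and $\phi_*(\mu_s)\le\max\{\phi(\sqrt{\la_0}),\la_0^{1/4}\}$. Hence for large $m$,
\begin{equation}\label{positive}
\langle u,f_0^k\rangle\ge R\phi(t_1)/2\qquad(1\le k\le q).
\end{equation}

Next apply Proposition \ref{approx} to $e_n$, with index function $\sqrt t$ and radius $t_n^{-1/2}$. Outside an event of probability $e^{-\ell}\le\eta$, there is $h\in\HH^{\xx_s}$ with
$$\|e_n-h\|_{\mu_s}\le\mu_s\sqrt{20A/t_n}\le\sqrt{\mu_s}/4 .$$
So $\|e_n-h\|\le1/4$ and $\|e_n-h\|_{\la_0}\le\sqrt{\la_0}/4$. This gives $\langle u,h\rangle\ge2/5$ and $|h|^2\le C\la_0$. Since $\langle u,h\rangle=\langle(L_\xx+\la_0)Gu,h\rangle$,
$$g:=\langle u,Gu\rangle=|Gu|^2\ge\langle u,h\rangle^2/|h|^2\ge c/\la_0 .$$

As in Step 4 of the proof of Theorem \ref{main}, $f_0^k-f_B^k=G_BBf_0^k+\la_0G_B(f_0^{k-1}-f_B^{k-1})$. Therefore
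$$\langle u,f_0^q-f_B^q\rangle=\la_1\sum_{k=1}^q\la_0^{q-k}\,\langle u,f_0^k\rangle\,\langle u,G_B^{q-k+1}u\rangle .$$
Every term is nonnegative, by (\ref{positive}) and $G_B\succeq0$. We keep the term $k=q$ and use $G_Bu=Gu/(1+\la_1g)$ to obtain
$$\langle u,f_0^q-f_B^q\rangle\ge\frac{R\phi(t_1)}2\cdot\frac{\la_1g}{1+\la_1g}\ge c\min\{1,\la_1/\la_0\}.$$
The theorem follows because $\|\psi(L)w\|\ge\psi(t_n)\langle u,w\rangle$ for all $w\in\HH$, and $t_n\ge\la_0$.
\end{proof}

Suppose that $s$ is large enough for Theorem \ref{rates} to give the single-penalty estimator the rate $\varepsilon_m=\psi(\la_0)\phi(\la_0)$. If $\la_1/(\la_0\phi(\la_0))\to\infty$, then by Theorem \ref{penalty} the error of the multi-penalty estimator divided by $\varepsilon_m$ tends to infinity. Since $\|B\|=\la_1$ here, $\la_0\phi(\la_0)$ is the largest order of $\|B\|$ that guarantees the optimal rate at this $\la_0$ for all bounded penalties.

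\end{document}
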